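# A Reverse Koksma–Hlawka Inequality for Pixel-Scale Spline Convolutions on Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretization invariant networks evaluate their layers on low discrepancy point sets, because the Koksma–Hlawka inequality bounds the error by the discrepancy. We show that for convolution with an axis-aligned, pixel-scale B-spline of order $r$, low discrepancy *forces* error. Suppose an $n\times n$ image is sampled with at most $m\ge2$ points per pixel on average and unnormalized discrepancy at most $\Delta$, where $C\log^2(mn)\le\Delta\le cn$. Then the least $L^1$ error on a constant input, over all point sets and real quadrature weights, has order $(m\Delta)^{-2r}$. In higher dimensions, for bounded $m$ and nonnegative weights, we determine the trade-off up to logarithmic factors in terms of a shortest-cycle problem on the coordinate axes. In this setting the error of scrambled Sobol' nets stays bounded away from zero as $n$ grows, while slightly sheared pixel grids achieve both low discrepancy and vanishing error.

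**Keywords:** Neural fields, discrepancy, lower bounds, cube tilings

## 1. Introduction

An NF-Net processes a neural field by replacing each integral in its layers with a sum over a point set (NF-Net, 2022; expanded in Wang and Golland, 2023). Its notion of discretization invariance bounds the resulting error by variation times discrepancy. This makes quasi-Monte Carlo (QMC) points the natural choice, and suggests that the pixel grid is a poor one.

However, filters inherited from a convolutional network are only a few pixels wide. Each sees a bounded number of samples, and the bound then says nothing. The NF-Net paper reports that pre-trained networks lose their behavior when moved from the grid to QMC points, and it calls for better sampling schemes (its Appendix G.1). This leaves open whether any low discrepancy scheme can serve such filters as well as the grid does.

In this paper we determine how well this can be done for B-spline filters, which include average pooling. We prove a *reverse Koksma–Hlawka inequality*: a lower bound on the error that increases as the discrepancy decreases. For images it holds for arbitrary real weights and is sharp up to constants. In higher dimensions it holds for nonnegative weights and, at a bounded number of samples per pixel, is sharp up to logarithmic factors. The matching discretizations are small shears of the pixel grid.

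## 2. Limits of Discretization Invariance

In this section we define the error of a pixel-scale layer and state its trade-off with discrepancy, first for images and then in general. Proofs are in Appendix C.

### 2.1. Preliminaries

Fix integers $d\ge2$ and $r\ge1$. Positive constants $c,C$ depend only on $d$ and $r$, and the integer $n$ is at least a large constant. We measure length in pixels, so the domain is $\Omega=[0,n]^d$. All boxes are axis-parallel. A discretization is a set $X\subset\Omega$ of $N$ points, with discrepancy

$$D(X)=\sup_{\text{boxes }B\subset\Omega}\left|\frac{|X\cap B|}{N}-\frac{|B|}{n^d}\right|.$$

This is within a factor $2^d$ of the star discrepancy. The unnormalized discrepancy $ND(X)$ is always at least 1. As in the NF-Net paper, *low discrepancy* means $ND(X)=O(\log^dN)$.

Let $b$ be the $r$-fold convolution of $1_{[0,1)}$, and let $K(y)=\prod_i b(y_i)$. The case $r=1$ is the box filter. The layer and its discretization with weights $w=(w_x)_{x\in X}$ are

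$$\mathcal H[f](y)=\int_\Omega K(y-x)f(x)\,dx,\qquad \hat{\mathcal H}[f](y)=\sum_{x\in X}w_xK(y-x)f(x).$$

We use no padding, so $y\in[r,n]^d$.

**Definition 1** *The pixel error of $(X,w)$ is the normalized $L^1$ error of this layer on the field $f\equiv1$:*

$$\varepsilon(X,w)=\frac1{n^d}\int_{[r,n]^d}\Big|\sum_{x\in X}w_xK(y-x)-1\Big|\,dy .$$

The pixel centers with unit weights have $\varepsilon=0$, and their $ND(X)$ has order $n^{d-1}$. For $N=mn^d$ points with weights $1/m$, the Koksma–Hlawka inequality gives only $\varepsilon\le C\,ND(X)/m$.

**Definition 2** *For $m,\Delta\ge1$, a discretization is $(m,\Delta)$-spread if $|X\cap B|\le m|B|+\Delta$ for every box $B$.*

Any $X$ with $N\le mn^d$ and $ND(X)\le\Delta$ is $(m,\Delta)$-spread. Our lower bounds need only this one-sided condition.

### 2.2. Error Forced by Low Discrepancy

**Theorem 3 (Reverse Koksma–Hlawka Inequality for Images)** *Let $d=2$.*

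*(a) If $X$ is $(m,\Delta)$-spread and $\Delta\le cn$, then for all real weights $w$,*

$$\varepsilon(X,w)\ge c\,(m\Delta)^{-2r}.$$

*(b) If $m\ge2$ and $\Delta\ge C\log^2(mn)$, there is a discretization with equal positive weights such that*

$$mn^2/8\le N\le mn^2,\qquad ND(X)\le\Delta,\qquad \varepsilon(X,w)\le C\,(m\Delta)^{-2r}.$$

In particular, for a budget of $mn^2$ points, zero error is possible only when $ND(X)\ge cn$, however large $m$ is. In higher dimensions the answer involves a finite extremal problem.

**Definition 4** *Give each arc $i\to j$, for $i\ne j$ in $\{1,\dots,d\}$, a length $L_{ij}\in[1,\infty]$. The girth $g(L)$ is the least product of lengths along a directed cycle, including cycles of two arcs. For $\Delta\ge1$ let*

$$G_n(\Delta)=\max\Big\{g(L):\ \prod_{j\ne i}\min(L_{ij},n)\le\Delta\ \text{ for every }i\Big\}.$$

**Theorem 5 (Reverse Inequality in Every Dimension)**

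*(a) Let $X$ be $(m,\Delta)$-spread, and put $\lambda=C_0\,m\log(2\Delta)$ for a large constant $C_0$. For all nonnegative weights $w$,*

$$\varepsilon(X,w)\ge\lambda^{-C}\,G_n(\lambda^C\Delta)^{-r}.$$

*(b) If $1\le\Delta<n^{d-1}$, there is a discretization with equal positive weights and $n^d/2\le N\le2n^d$ such that*

$$ND(X)\le C\big(\Delta\log^d(2\Delta)+\log^dn\big),\qquad \varepsilon(X,w)\le C\,G_n(\Delta)^{-r}.$$

**Proposition 6** *We have $G_n(\Delta)=\infty$ for $\Delta\ge n^{d-1}$ and $G_n(\Delta)\le\Delta^d$ otherwise. Moreover,*

$$G_n(\Delta)=\begin{cases}\Delta^{2/(d-1)}&\text{if }\Delta<n^{(d-1)/2},\\ \Delta^2&\text{if }d=2,\ \Delta<n,\\ \max\{\Delta,(\Delta/n)^3\}&\text{if }d=3,\ \Delta<n^2.\end{cases}$$

## 3. Design of Optimal Discretizations

Our discretizations come from the lattice $(I+E)^{-1}\mathbb Z^d$, where $E$ has zero diagonal and $E_{ij}$ is a random number of order $1/L_{ij}$. Each weight is the reciprocal of the lattice density. For Theorem 3(b) we pass to a finer lattice containing this one.

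The following picture motivates Definition 4. Along axis $j$, the $i$th coordinate of the points drifts by one pixel in about $L_{ij}$ steps. About $\prod_{j\ne i}\min(L_{ij},n)$ points therefore crowd into a thin box perpendicular to axis $i$, so low discrepancy requires strong shears. Shears whose arcs form no cycle preserve an exact tiling by unit cubes. A cycle of shears opens gaps, whose volume is about the product of those shears. The proof of Theorem 5(a) extracts such lengths and such a cycle from an arbitrary point set.

**Remark 7** *The upper bounds extend to non-constant inputs. If $w\ge0$, writing $f(x)=f(y)+(f(x)-f(y))$ gives*

$$n^{-d}\,\|\hat{\mathcal H}[f]-\mathcal H[f]\|_{L^1}\le\varepsilon\|f\|_\infty+(2+\varepsilon)\,r\operatorname{Lip}(f),$$

*where the Lipschitz constant is taken in the maximum norm. For a fixed Lipschitz field rescaled to $\Omega$, we have $\operatorname{Lip}(f)=O(1/n)$.*

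## 4. Consequences for NF-Nets

Fix $m\ge2$. Let $\varepsilon^*(\Delta)$ be the infimum of the pixel error subject to $N\le mn^d$, $ND(X)\le\Delta$ and $w\ge0$.

**Corollary 8 (Best Possible Sampler)** *For a sufficiently large constant $C$, as $n\to\infty$,*

$$\varepsilon^*(C\log^dn)=(\log n)^{-2rd/(d-1)+o(1)}.$$

*For $d=3$ and $0<\beta<2$, we have $\varepsilon^*(n^\beta)=n^{-r\max(\beta,\,3\beta-3)+o(1)}$.*

Thus low discrepancy samplers can have vanishing pixel error, but only at a logarithmic rate. The sampler used in the NF-Net classification experiments does not converge at all in this regime.

**Corollary 9 (Sobol' Nets)** *Fix $m$ and $t$. Let $X$ be a base-2 net of quality $t$, rescaled to $\Omega$, with $N\le mn^d$. For all large $n$ and all nonnegative weights, $\varepsilon(X,w)\ge c(d,r,m,t)>0$. For $d=2$ this holds for all real weights.*

The obstruction also applies to filters assembled from pre-trained weights.

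**Corollary 10 (Transferred Filters)** *Let $d=2$, and let $\phi$ be a real filter on $\{0,\dots,k-1\}^2$ with $\sum_j\phi_j=1$. Replace $K$ by $\sum_j\phi_jK(\cdot-j)$ and measure the error on $[r+k,n]^2$. Then Theorem 3 holds with constants that also depend on $k$ and $\phi$.*

## References

J. Beck. Probabilistic Diophantine approximation, I. Kronecker sequences. *Annals of Mathematics*, 140, 1994.

D. Frijio. Quantitative Hajós theory and sharp stability of lattice cube tilings. arXiv:2611.38251, 2026.

O.-H. Keller. Über die lückenlose Erfüllung des Raumes mit Würfeln. *J. Reine Angew. Math.*, 163, 1930.

M. N. Kolountzakis. The study of translational tiling with Fourier analysis. arXiv:math/0304005, 2003.

N. M. Korobov. The approximate computation of multiple integrals. *Dokl. Akad. Nauk SSSR*, 124, 1959.

S. Lanthaler, A. M. Stuart, and M. Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.

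L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 55, 1949.

NF-Net. Discretization invariant learning on neural fields. Extended abstract, 2022.

A. B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*. Springer, 1995.

S. K. Stein. The notched cube tiles $\mathbb R^n$. *Discrete Mathematics*, 80, 1990.

V. N. Temlyakov. Smooth fixed volume discrepancy, dispersion, and related problems. *J. Approximation Theory*, 237, 2019.

V. N. Temlyakov and M. Ullrich. On the fixed volume discrepancy of the Fibonacci sets in the integral norms. *J. Complexity*, 61, 2020.

J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12, 1985.

C. Wang and P. Golland. Discretization invariant networks for learning maps between neural fields. *Transactions on Machine Learning Research*, 2023. arXiv:2206.01178.

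J. Zimmermann, A. Klotz, and N. Holighaus. Discretization of continuous frames by quasi-Monte Carlo methods. arXiv:2507.00618, 2025.

# Appendix

Appendix A compares our results with earlier work. Appendix B collects standard tools, Appendix C contains the proofs, and Appendix D states what remains open.

## Appendix A. Related Work

**Discretization error of integral layers** NF-Net (2022) and Wang and Golland (2023) bound the error from above by the discrepancy. Zimmermann et al. (2025) develop Koksma–Hlawka bounds for the localized kernels of continuous frames, and Lanthaler et al. (2024) analyze Fourier neural operators on grids. We know of no earlier quantitative lower bound on a layer's error that is forced by small discrepancy.

**Fixed volume discrepancy** The closest upper bounds concern B-splines on boxes of prescribed volume. In our normalization, Fibonacci sets with $m$ points per pixel have error $O(m^{-r})$ up to a power of $\log m$ (Temlyakov, 2019; Temlyakov and Ullrich, 2020). Those bounds cover all box shapes at once, and do not decay with $n$. For the single shape that a layer uses, Theorem 3 doubles the exponent of $m$ while keeping low discrepancy. It also gives decay in $n$, and shows that both gains are optimal.

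**Cube tilings** For $r=1$ and unit weights, $\varepsilon$ measures how far the cubes $x+[0,1)^d$ are from tiling. Keller (1930) showed that any two translation vectors of an exact cube tiling differ by a nonzero integer in some coordinate. By pigeonholing, exact tilings have grid-like discrepancy. Theorems 3 and 5 are quantitative forms of this consequence.

Frijio (2026) proves stability estimates for *lattice* cube tilings. That work also bounds the $L^1$ defect by the variance of the covering number, as we do in Lemma 13. Our lower bounds assume no lattice structure. Lattices with a single cycle of shears appear in Stein's (1990) notched cube tilings. Lemma 12 is related to the cancellation of opposite edges of a tile, surveyed by Kolountzakis (2003).

**Random lattices** Our discrepancy estimates use familiar averaging arguments, over congruences as in Korobov (1959) and over real parameters as in Beck (1994). Here they must track the dependence on very small shears.

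## Appendix B. Background on Nets, Projections and Lattices

**Nets** A base-2 net of quality $t$ is a set of $N=2^k$ points in $[0,1)^d$ with exactly $2^t$ points in each dyadic box of volume $2^t/N$. For $k\ge t$, the first $2^k$ Sobol' points form such a net, with $t$ depending only on $d$. Scrambling preserves this property almost surely (Owen, 1995).

**Projections** The Loomis–Whitney (1949) inequality states that a finite set $Y\subset\mathbb Z^k$, $k\ge2$, satisfies $|Y|^{k-1}\le\prod_j|Y^{(j)}|$. Here $Y^{(j)}$ is the projection that forgets coordinate $j$.

**Selberg's functions** For an interval $I$ and $H>0$, there are continuous functions $s^-\le1_I\le s^+$ that decay like $t^{-2}$, have Fourier transforms supported in $[-H,H]$, and satisfy $\|s^\pm-1_I\|_1=1/H$ (Vaaler, 1985). They give the following standard estimate.

**Lemma 11** *Let $\Lambda$ be a lattice of density $\nu$ with dual $\Lambda^*$, and let $H\ge1$. Every nonempty set $X=(\Lambda+z)\cap\Omega$ satisfies*

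$$ND(X)\le C\nu\Big(\frac{n^{d-1}}H+\sum_{\xi\in\Lambda^*,\ 0<|\xi|_\infty\le H}\ \prod_j\min(n,|\xi_j|^{-1})\Big).\tag{1}$$

**Proof** Take Selberg's functions $s_j^\pm$ for the sides of a box $B\subset\Omega$. Then

$$\prod_js_j^+-\sum_j(s_j^+-s_j^-)\prod_{l\ne j}s_l^+\ \le\ 1_B\ \le\ \prod_js_j^+ .$$

Both outer functions have integral $|B|+O(n^{d-1}/H)$. Also $|\hat s_j^\pm(t)|\le2\min(n,1/|t|)$ for $|t|\le H$. Poisson summation therefore bounds $\big||X\cap B|-\nu|B|\big|$ by the right side of (1). Apply this to both $B$ and $\Omega$. ∎

## Appendix C. Proofs

### C.1. Proof of Theorem 3(a)

Write $\mu=\sum_xw_x\delta_x$ and $e=K*\mu-1$. For an integer $q\ge1$ and a nonempty set $S\subset\{1,\dots,d\}$, narrow the kernel in the directions of $S$:

$$b_q(t)=q\,b(qt),\qquad K_S(y)=\prod_{i\in S}b_q(y_i)\prod_{i\notin S}b(y_i),\qquad W_S=K_S*\mu .$$

The kernel $K_S$ is nonnegative and has integral 1. It is supported in the box $Q_S$ with sides $[0,r/q]$ for $i\in S$ and $[0,r]$ otherwise.

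For positive integers $h=(h_i)_{i\in S}$ and $a\in\{0,\dots,r\}^S$, let $ah$ be the vector with entries $a_ih_i$ on $S$ and zero elsewhere. Define the mixed difference

$$\nabla_hW(y)=\sum_a\Big(\prod_{i\in S}(-1)^{a_i}\binom r{a_i}\Big)W(y-ah).\tag{2}$$

Its term with $a=0$ is $W(y)$.

**Lemma 12** *If every $h_i\le n/(4r)$, then*

$$\int_{[n/2,n]^d}|\nabla_hW_S|\le\varepsilon\,n^d\prod_{i\in S}(2qh_i)^r .$$

**Proof** Let $T_sF=F(\cdot-s)$. Splitting $[0,1)$ into $q$ equal intervals gives

$$b=\Big(\frac1q\sum_{j=0}^{q-1}T_{j/q}\Big)^rb_q.\tag{3}$$

Hence $(1-T_1)^rb_q=q^r(1-T_{1/q})^rb$, and for a positive integer $h$,

$$(1-T_h)^rb_q=q^r\Big(\sum_{j=0}^{h-1}T_j\Big)^r(1-T_{1/q})^r\,b .$$

The operator on the right is a combination of translations by amounts in $[0,rh]$. Its coefficients sum to zero and have absolute sum at most $(2qh)^r$.

Let $P$ be the product of these operators over the coordinates in $S$. Then $\nabla_hW_S=P(K*\mu)=Pe$. Since $n/2-rh_i\ge n/4\ge r$, only values of $e$ on $[r,n]^d$ occur in the integral. The triangle inequality finishes the proof. ∎

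**Proof of Theorem 3(a)** Put $R=(r+1)^2$, $q=\lceil4Rr^2m\rceil$ and $L=\lceil4R\Delta\rceil$. For small $c$, the hypothesis gives $L\le n/(4r)$. Let $W=W_{\{1,2\}}$, and choose $h_1,h_2$ independently and uniformly from $\{1,\dots,L\}$.

Fix $y$ and $a\ne0$, say with $a_1\ge1$, and condition on $h_2$. The value $W(y-ah)$ vanishes unless the square $y-ah-[0,r/q]^2$ meets $X$. As $h_1$ varies, these $L$ squares are disjoint and lie in a box of size $rL\times r/q$. The number that meet $X$ is therefore at most

$$mr^2L/q+\Delta\le L/(2R).$$

By a union bound, with probability at least $1/2$ every term of (2) with $a\ne0$ vanishes. Thus $\mathbb E|\nabla_hW(y)|\ge|W(y)|/2$, and Lemma 12 gives

$$\int_{[n/2,n]^2}|W|\le2(2qL)^{2r}\varepsilon n^2 .$$

By (3), $K*\mu$ is a convex combination of translates of $W$ by vectors in $[0,r]^2$. Hence

$$\int_{[n/2,n]^2}|W|\ge\int_{[n/2+r,n]^2}|K*\mu|\ge\frac{n^2}{16}-\varepsilon n^2 .$$

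Since $qL\le Cm\Delta$, the two estimates prove the claim. ∎

### C.2. Proof of Proposition 6

The maximum in Definition 4 exists by compactness. If $\Delta\ge n^{d-1}$, all lengths may be infinite.

Suppose $\Delta<n^{d-1}$, and call an arc *short* if $L_{ij}<n$. Every vertex has an outgoing short arc, and short arcs have length at most $\Delta$. Following them produces a cycle, so $G_n(\Delta)\le\Delta^d$. Taking all lengths equal to $\Delta^{1/(d-1)}$ gives $G_n(\Delta)\ge\Delta^{2/(d-1)}$. This settles $d=2$.

Multiplying the $d$ constraints shows that some pair satisfies

$$\min(L_{ij},n)\min(L_{ji},n)\le\Delta^{2/(d-1)}.$$

If $\Delta<n^{(d-1)/2}$, the right side is less than $n$. Both arcs are then short, which proves the first formula.

Now let $d=3$. For $\Delta\ge n$, give the arcs of one directed triangle length $\Delta/n$ and the others infinite length. This has girth $(\Delta/n)^3$. For the upper bound write

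$$\beta=\log_n\Delta<2,\qquad\gamma=\log_ng(L),\qquad t_{ij}=\min(\log_nL_{ij},1).$$

We must show that $\gamma\le\max(\beta,3\beta-3)$.

*Case 1: some directed triangle has only short arcs.* Let $i\to j$ be its longest arc and $k\to i$ the preceding one. Then $t_{ij}\ge\gamma/3$ and $t_{ik}\ge\min(1,\gamma-t_{ki})$. Therefore $\beta\ge t_{ij}+t_{ik}\ge\min(1+\gamma/3,\gamma)$, as required.

*Case 2: there is no such triangle.* After relabeling, $1\to2$, $2\to1$ and $3\to1$ are short. Then $2\to3$ is not short, so $t_{21}\le\beta-1$. If $1\to3$ is not short, then $t_{12}\le\beta-1$ and $\gamma\le2\beta-2\le\beta$. Otherwise $3\to2$ is not short, so $t_{31}\le\beta-1$ and

$$2\gamma\le(t_{12}+t_{13})+t_{21}+t_{31}\le3\beta-2\le2\beta.\qquad∎$$

### C.3. Proof of Theorem 5(a)

Constants in this proof do not depend on $C_0$. Set

$$\theta=\lambda^{-d-2},\qquad q=\lceil\lambda^{3d^2}\rceil .$$

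Let $V\in[q\Delta,2q\Delta)$ and $n'\in(n/(8r),n/(4r)]$ be powers of two, and put $\Delta'=(8r)^{d-1}V$. For large $C_0$ we have

$$2m\le\lambda,\qquad1+\log_2\Delta'\le\lambda,\qquad\Delta'\le\lambda^C\Delta.$$

The claim is trivial unless $\Delta'<n^{d-1}$ and $\varepsilon\le4^{-d-1}$, so assume both. In particular, $N\le mn^d+\Delta\le2mn^d$.

**Step 1: many pixels contain a heavy point.** Call $x$ *heavy* if $w_x\ge w_0=4^{-d}/(8m)$. The other points have total weight at most $(n/4)^d/4$. Among the heavy points in $[n/2,n-r]^d$, keep one from each pixel that contains any, and call the resulting set $Y_0$.

The cube $J=[n/2+r,n-r]^d$ has volume at least $(n/4)^d$. Heavy points contribute to $K*\mu$ on a part of $J$ of volume at most $(r+1)^d|Y_0|$. Integrating $|e|$ over the rest of $J$ gives

$$\varepsilon n^d\ge\tfrac34(n/4)^d-(r+1)^d|Y_0|.$$

Hence $|Y_0|\ge cn^d$.

**Step 2: lengths attached to a point.** Let $x\in Y_0$ and $i\ne j$, and let $L\le n'$ be a power of two. The *row* $R_{ij}(x,L)$ consists of the points $x'\in Y_0$ with

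$$\lfloor qx_i'\rfloor=\lfloor qx_i\rfloor,\qquad\lfloor x_j'/L\rfloor=\lfloor x_j/L\rfloor,\qquad\lfloor x_l'\rfloor=\lfloor x_l\rfloor\quad(l\ne i,j).$$

Call the row *dense* if it has more than $\theta L$ points. Rows with $L=1$ are dense. Let $L_{ij}(x)$ be the least $L$ for which the row is not dense, or $\infty$ if there is none. We claim that at least half of the points of $Y_0$ satisfy

$$\prod_{j\ne i}\min(L_{ij}(x),n)\le\Delta'\quad\text{for every }i.\tag{4}$$

Suppose (4) fails for $x$ and $i$. Since $\min(L_{ij},n)\le8r\min(L_{ij}/2,n')$, there are powers of two $M_j\le\min(L_{ij}(x)/2,n')$ with $\prod_{j\ne i}M_j=V$. All the rows $R_{ij}(x,M_j)$ are dense. There are at most $d\lambda^{d-1}$ choices of $i$ and $(M_j)$. It therefore suffices to show that, for each choice, at most $\lambda^{-d}|Y_0|$ points have all these rows dense.

Partition space into blocks according to $\lfloor qx_i\rfloor$ and the values $\lfloor x_j/M_j\rfloor$. Suppose a block contains $t\ge1$ points of $Y_0$. Since $X$ is spread,

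$$t\le mV/q+\Delta\le2mV/q.$$

If $d=2$, these points form a single row, which is not dense because $2m/q\le\theta$.

If $d\ge3$, let $Y'$ be the set of points in the block with all rows dense. These points occupy distinct pixels, so $x\mapsto(\lfloor x_j\rfloor)_{j\ne i}$ embeds $Y'$ in $\mathbb Z^{d-1}$. The block has at most $t/(\theta M_j)$ dense rows in direction $j$, and this bounds the corresponding projection of $Y'$. The Loomis–Whitney inequality gives

$$\Big(\frac{|Y'|}t\Big)^{d-2}\le\frac t{\theta^{d-1}V}\le\frac{2m}{q\,\theta^{d-1}}\le\lambda^{-d^2}.$$

Thus $|Y'|\le\lambda^{-d}t$. Summing over blocks proves the claim.

**Step 3: a common cycle.** Each point satisfying (4) has a cycle whose product of lengths is at most $G=G_n(\Delta')$. This is finite by Proposition 6. The lengths on the cycle are therefore powers of two, at most $n'$ by definition and at most $\Delta'$ by (4).

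There are at most $C\lambda^d$ possible cycles with such lengths. Hence a set $Y\subset Y_0$ with

$$|Y|\ge c\lambda^{-d}n^d$$

shares both the cycle and its lengths. Let $S$ be the vertex set of this cycle, and let $L_j$ be the length of its arc entering $j$. Then $\prod_{j\in S}L_j\le G$.

**Step 4: isolating the points.** Let $\pi(x)\in\mathbb Z^d$ have entries $\lfloor qx_i\rfloor$ for $i\in S$ and $\lfloor x_i\rfloor$ otherwise. Put

$$Z=\pi(X)+\{-r,\dots,r\}^d,\qquad\text{so that }|Z|\le Cmn^d .$$

For $j\in S$, choose $h_j$ independently and uniformly from $\{1,\dots,L_j\}$. Call $x\in Y$ *blocked* if $\pi(x-ah)\in Z$ for some $a\ne0$.

Fix $a\ne0$, an index $j$ with $a_j\ge1$, all entries of $h$ except $h_j$, and $z\in Z$. Let $i\to j$ be the arc of the cycle entering $j$. We count the pairs $(x,h_j)$ with $x\in Y$ and $\pi(x-ah)=z$.

In such a pair, $x$ determines $h_j$. The points $x$ that occur agree in all entries of $\pi(x)$ except the $j$th, and their values $\lfloor x_j\rfloor$ lie among $rL_j$ consecutive integers. Since $i\in S$, they belong to at most $r+1$ rows $R_{ij}(x,L_j)$. None of these rows is dense, because $L_{ij}(x)=L_j$ on $Y$. There are thus at most $(r+1)\theta L_j$ pairs.

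Divide by $L_j$ and sum over $z$ and $a$. For large $C_0$, the expected number of blocked points is at most

$$C\theta mn^d\le C\lambda^{-d-1}n^d\le|Y|/2 .$$

Fix $h$ for which at least half of $Y$ is unblocked.

**Step 5: conclusion.** Let $x$ be unblocked, $y\in x+Q_S$ and $a\ne0$. If $W_S(y-ah)\ne0$, some point of $X$ lies in $x-ah+Q_S-Q_S$. This would imply $\pi(x-ah)\in Z$, a contradiction.

Hence $\nabla_hW_S=W_S$ on the union $U\subset[n/2,n]^d$ of the boxes $x+Q_S$ over unblocked $x$. Nonnegativity of the weights and Lemma 12 now give

$$\frac{w_0|Y|}2\le\int_UW_S\le\varepsilon\,n^d(2q)^{dr}G^r .$$

Thus $\varepsilon\ge\lambda^{-C}G^{-r}$. Since $G_n$ is nondecreasing, the theorem follows. ∎

### C.4. The Error of a Sheared Grid

Put $\kappa=1/(10d^2)$.

**Lemma 13** *Let $L$ be a system of finite lengths with girth $g$. Let $E$ have zero diagonal and $0\le E_{ij}\le\kappa/L_{ij}$. Put $A=I+E$, $\rho=\det A$ and $\Lambda_0=A^{-1}\mathbb Z^d$. Let $\Lambda$ be a lattice containing $\Lambda_0$ with index $p$. Then for some $z$, the set $X=(\Lambda+z)\cap\Omega$ with weights $1/(p\rho)$ satisfies*

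$$pn^d/2\le N\le2pn^d,\qquad\varepsilon\le Cg^{-r}.$$

**Proof** The operator norm of $E$ on $\ell^\infty$ is at most $d\kappa=1/(10d)$. Hence $\rho\in[1/2,2]$, and $A\Omega$ lies between two cubes of sides $(1\pm d\kappa)n$. Every translate of $\Lambda_0$ therefore has between $n^d/2$ and $2n^d$ points in $\Omega$. Every nonidentity permutation contains a cycle, so expanding the determinant also gives $\rho=1+O(1/g)$.

Let $P_{ij}\le1$ be the largest reciprocal product of lengths along a nonempty walk from $i$ to $j$. Write $A^{-1}=I+F$. The Neumann series gives

$$|F_{ij}|\le\sum_{t\ge1}d^{t-1}\kappa^tP_{ij}\le P_{ij}.$$

Let $Q=[0,1)^d$, and let $v=A^{-1}k$ with $k\in\mathbb Z^d\setminus\{0\}$. The overlap $|Q\cap(Q+v)|=\prod_i(1-|v_i|)_+$ vanishes unless $k\in\{-1,0,1\}^d$. In that case, with $S$ the support of $k$,

$$|Q\cap(Q+v)|\le\prod_{i\in S}\sum_{j\in S}P_{ij}=\sum_{\sigma:S\to S}\ \prod_{i\in S}P_{i\sigma(i)}\le\frac{d^d}g .$$

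For the last inequality, every map $\sigma$ has a periodic orbit. Concatenating the walks along that orbit gives a closed walk, which contains a directed cycle.

Consider $\chi=\sum_{x\in\Lambda_0}1_Q(\cdot-x)$ on the torus $\mathbb R^d/\Lambda_0$ with its uniform probability measure. Its mean is $\rho$, and its mean square is

$$\rho\sum_{v\in\Lambda_0}|Q\cap(Q+v)|=1+O(1/g).$$

Since $\chi$ takes integer values, $\|\chi-1\|_1\le\|\chi-1\|_2^2=O(1/g)$. Therefore $e_1=\chi/\rho-1$ also has $\|e_1\|_1=O(1/g)$.

Comparing Fourier coefficients shows that $\rho^{-1}\sum_{x\in\Lambda_0}K(\cdot-x)-1$ is the $r$-fold convolution of $e_1$ on the torus. Its $L^1$ norm is thus at most $Cg^{-r}$. Averaging over the $p$ cosets of $\Lambda_0$ in $\Lambda$ cannot increase this norm.

Points outside $\Omega$ do not affect the output on $[r,n]^d$. For a uniform shift $z$ in the torus, we conclude that $\mathbb E\,\varepsilon\le Cg^{-r}$. ∎

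The dual of $\Lambda_0$ consists of the vectors $\xi=A^{\mathsf T}k$ with $k\in\mathbb Z^d$, that is,

$$\xi_j=k_j+\sum_{i\ne j}E_{ij}k_i .\tag{5}$$

If $|k_i|=|k|_\infty=M$, then $|\xi_i|\ge M/2$ and $|\xi|_\infty\le2M$. In particular, only $M\le2H$ contributes to (1).

### C.5. Proof of Theorem 5(b)

Take lengths attaining $G=G_n(\Delta)\le\Delta^d$. Replacing each $L_{ij}$ by $\min(L_{ij},G)$ preserves the constraints and the girth, so assume $L_{ij}\le\Delta^d$.

Choose the $E_{ij}$ independently and uniformly from $[\kappa/(2L_{ij}),\kappa/L_{ij}]$. For every outcome, Lemma 13 with $p=1$ gives the required error and number of points. It remains to bound (1), where we take $H=n^{d-1}$.

**Excluding very small coordinates.** Let $|k_i|=|k|_\infty=M\ge1$ and $j\ne i$. By (5), $\xi_j$ has density at most $CL_{ij}/M$. Thus

$$\mathbb P\big(|\xi_j|<c_1M^{-d}/L_{ij}\big)\le Cc_1M^{-d-1}.$$

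There are $O(M^{d-1})$ triples $(k,i,j)$ for each $M$. For a small constant $c_1\le1$, none of these events occurs with probability at least $3/4$. In that case, the term of (1) indexed by $k$ is at most $(2/M)\prod_{j\ne i}f_j(\xi_j)$, where

$$f_j(t)=\min(\tau_j,1/|t|)\,1_{|t|\le2M},\qquad\tau_j=\min(n,M^dL_{ij}/c_1).$$

Since $\min(n,L_{ij})\le\Delta$, we have $\int f_j\le C\ell$ with $\ell=\log(2M\Delta)$.

**Averaging one row of $E$.** Fix $i$ and $k_i=\pm M$, and condition on the other rows of $E$. Then

$$(\xi_j)_{j\ne i}=y+k_i(E_{ij})_{j\ne i}.$$

As the other entries of $k$ vary, $y$ runs through a set whose points are more than $1/2$ apart in the maximum norm.

Let $\bar f_j(t)=\mathbb Ef_j(t+k_iE_{ij})$. This is a translate of the convolution of two even unimodal functions, so it is unimodal. It satisfies

$$\int\bar f_j\le C\ell,\qquad\sup\bar f_j\le\min(n,C\ell L_{ij}/M).$$

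By unimodality, the suprema of $\bar f_j$ over the intervals $[s/2,(s+1)/2)$, $s\in\mathbb Z$, sum to at most $3\sup\bar f_j+2\int\bar f_j$. Each product of such intervals contains at most one $y$. By independence,

$$\mathbb E\sum_y\prod_{j\ne i}f_j(\xi_j)=\sum_y\prod_{j\ne i}\bar f_j(y_j)\le C\ell^{d-1}\prod_{j\ne i}\big(1+\min(n,L_{ij}/M)\big).$$

The last product is at most $2^{d-1}\Delta$ for all $M$, and at most $2^{d-1}$ for $M>\Delta^d$. Multiplying by $2/M$ and summing over $i$ and $0<|k_i|\le2H$ gives an expectation of at most

$$C\big(\Delta\log^d(2\Delta)+\log^dn\big).$$

By Markov's inequality, some outcome avoids the excluded events and has a sum at most twice this bound. Lemma 11 holds for every shift, so it applies to the shift chosen in Lemma 13. ∎

### C.6. Proof of Theorem 3(b)

Take $p=1$ if $m<4$. Otherwise take a prime $p\in(m/4,m/2]$, which exists by Bertrand's postulate. For a parameter $L\ge1$, set $L_{12}=L_{21}=pL$ and $\eta=\kappa/(2pL)$.

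Choose $E_{12},E_{21}$ uniformly from $[\eta,2\eta]$ and $\alpha$ uniformly from $\{1,\dots,p-1\}$, all independently. Put

$$\Gamma=\{k\in\mathbb Z^2:k_1\equiv\alpha k_2\pmod p\},$$

with $\Gamma=\mathbb Z^2$ if $p=1$. The dual $\Lambda$ of $A^{\mathsf T}\Gamma$ contains $\Lambda_0$ with index $p$. Lemma 13 gives the required number of points and $\varepsilon\le C(pL)^{-2r}$.

Apply Lemma 11 with $H=pn$ and $\nu=p\rho\le2p$, and write $\ell=\log(pn)$. The first term of (1) contributes $O(1)$. By symmetry it suffices to treat $|k_2|\le|k_1|=M\le2H$. Each such $k\in\Gamma$ contributes at most

$$\frac{Cp}M\min(n,1/|\xi_2|),\qquad\text{where }\xi_2=k_2+E_{12}k_1 .$$

*Case 1: $k_2=0$.* Here $p$ divides $M$ and $|\xi_2|\ge\eta M$. These terms total at most

$$Cp\sum_{p\mid M}\frac1{\eta M^2}\le CL.$$

*Case 2: $k_2\ne0$.* Let $\psi(k)=\mathbb E\min(n,1/|\xi_2|)$. The density bound for $\xi_2$ gives $\psi(k)\le C\ell/(\eta M)$. If $|k_2|\ge4\eta M$, we also have $\psi(k)\le2/|k_2|$.

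For $u\in\{1,p\}$, at most $8\eta M/u$ nonzero multiples of $u$ have absolute value less than $4\eta M$. Summing first over $k_2$ and then over $k_1$ in the range considered gives

$$\sum_{k\in u\mathbb Z^2,\ k_2\ne0}\frac{\psi(k)}M\le\frac{C\ell^2}{u^2}.$$

A vector outside $p\mathbb Z^2$ lies in $\Gamma$ with probability at most $2/p$. The expected contribution of this case is therefore at most

$$Cp\Big(\frac{2\ell^2}p+\frac{\ell^2}{p^2}\Big)\le C\ell^2.$$

Some outcome thus has $ND(X)\le C_1(L+\ell^2)$. If $\Delta\ge2C_1\log^2(mn)$, taking $L=\Delta/(2C_1)$ proves the theorem. ∎

### C.7. Proofs of the Corollaries

**Proof of Corollary 8** The lower bounds follow from Theorem 5(a) and Proposition 6. In the first assertion $\lambda=O(\log\log n)$, and in the second $\lambda=O(\log n)$. For the upper bounds, apply Theorem 5(b) with $\Delta=(\log n/\log\log n)^d$ and $\Delta=n^\beta/\log^4n$, respectively. ∎

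**Proof of Corollary 9** After rescaling, a dyadic box of volume $v$ contains at most $mv+2^t$ points. A nondegenerate box $B\subset\Omega$ is covered by $2^d$ dyadic boxes, each of volume at most $2^d|B|$. Degenerate boxes follow by taking limits. Hence $X$ is $(4^dm,2^{d+t})$-spread, with parameters independent of $n$. Apply Theorem 5(a) and Proposition 6, or Theorem 3(a) when $d=2$. ∎

**Proof of Corollary 10** The output of the new layer on the constant field is $K*(\phi*\mu)$. The signed measure $\phi*\mu$ is supported on $X+\{0,\dots,k-1\}^2$, which is $(k^2m,k^2\Delta)$-spread. Theorem 3(a), applied on the square $[k,n]^2$, gives the lower bound. The error field is $\phi*e$, so the error is at most $\|\phi\|_1\,\varepsilon(X,w)$. This gives the upper bound. ∎

## Appendix D. Limitations

**Other layers and norms** We treat axis-aligned cardinal B-splines, and we measure the output field in $L^1$. This includes the NF-Net average pooling filter, but not every truncated spline surface or MLP kernel. The lower bounds do not cover outputs tested only at selected points, or weights that depend on the output point, as in normalized convolution. They concern one layer and do not predict the accuracy of a trained network.

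**Signed weights and oversampling** For $d\ge3$ we assume nonnegative weights, and we have not found the sharp dependence on $m$ or the exact logarithmic factors. For $d=2$ the lower bound holds for every $\Delta\le cn$, but our matching construction needs $\Delta\ge C\log^2(mn)$.

**The girth problem** For $d\ge4$ and $n^{(d-1)/2}\le\Delta<n^{d-1}$, Theorem 5 expresses the trade-off through $G_n(\Delta)$, but we do not have a closed formula for this quantity.
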